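# The Standout Rule on an Exactly Ranked Page

Claude

*Autonomous unpublished manuscript*

## Abstract

A user pays to inspect items on a page sorted by noisy scores, and learns about the page as she goes. Ma (2026) proves that she reads from the top and stops once her best find stands out, provided that the model is Gaussian and each ranked score is replaced by a fixed quantile. We remove both assumptions from the stopping rule. With exact order statistics and any log-concave prior, relevance and noise, she stops when her best find exceeds an adaptively weighted average of her evidence by a deterministic margin. The trust, commit and cut-losses regimes all survive. The order of inspection is more fragile. On a Gaussian page with a sufficiently noisy ranker, top-down reading is exactly optimal at every page length. Yet for every ranker there are long pages and small costs at which every optimal policy begins by skipping the top of the list. Finally, at a fixed cost, Ma's rule loses $O(1/\log N)$ on an exactly ranked page of $N$ items, and this rate is attained.

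## 1 Introduction

A results page is a sorted sample. Its first item had the highest score in a finite pool, and the distance from that score to the next is random. A reader who opens the first item therefore learns about two things: how good the pool is, and how its scores happen to be spaced.

Ma (2026) solves the user's problem when the spacing is known. In a Gaussian model, he replaces the score at each rank by a deterministic quantile. Every inspection is then an equally precise signal of page quality. He shows that the user reads in rank order and follows a *standout* rule, stopping when her best find exceeds her posterior mean by a depth-dependent threshold. He lists the treatment of finite-pool order statistics as an open direction, and he asserts without proof that linear traversal and the stopping structure do not depend on his parametric assumptions.

This paper analyzes the sorted sample itself. We prove that assertion for the stopping structure throughout the log-concave family, and disprove it for linear traversal.

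Our first result is an exact standout rule. It holds for every page length, every inspection history, and all positive log-concave distributions. The posterior mean is replaced by an average whose weights depend on the history. This average rises with every observation, but never by more than one for one. On Ma's page it is the posterior mean, so his stopping rule is a special case.

Second, linear traversal remains exactly optimal on Gaussian pages when the ranker's reliability is below a positive bound. The bound does not depend on the page length or the outside option.

Third, some restriction is necessary. For every reliability and every prior variance, there are pages on which inspecting rank 1 is worth its cost and yet starting there is strictly suboptimal. A middle item is a cleaner signal of page quality, and this advantage can outweigh its lower relevance.

Fourth, we measure what the quantile approximation costs. At any fixed inspection cost, Ma's rule is within $O(1/\log N)$ of the best fully adaptive policy, and the order cannot be improved.

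Section 2 describes the model, and Section 3 derives the stopping rule. Section 4 treats inspection order, and Section 5 the quantile approximation. The appendix contains the proofs.

### Related Literature

The closest work is Ma (2026), whose Lemma 2 and Proposition 4 are the results we extend. We borrow his model and terminology, his use of translation equivariance, and his decomposition of two inspections into a commitment value and a stopping option. His interchange argument needs exchangeable rank-adjusted signals, which exact ranking does not provide. Our main technical step bounds the failure of exchangeability by a small multiple of the expected gap between the two ranks.

Weitzman (1979) solves search over independent alternatives, and we use his reservation value as a bound. Search with learning goes back to DeGroot (1968) and Rothschild (1974). The idea that reservation rules survive when beliefs do not overreact appears there and in Rosenfield and Shapiro (1981). Bikhchandani and Sharma (1996), Adam (2001), and Lehrer and Li (2026) give conditions for myopic or index rules. Baucells and Zorc (2025) solve Gaussian search with unknown mean and variance. In these models, draws from a given population are exchangeable rather than sorted. For arbitrary correlation, Chawla et al. (2020) and Bansal, Huang and Zhu (2025) obtain approximation algorithms.

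Athey and Ellison (2011) and Janssen et al. (2025) study consumers who draw inferences from ordered lists, with a focus on auction and platform design. Positive dependence among values sorted by a correlated score is studied by Khaledi and Kochar (2000). Our Lemma 1 is an application of the total-positivity calculus of Karlin and Rinott (1980).

### Research Limitation

The exact stopping threshold has no closed form, and variances remain known. We do not locate the boundary between the parameters at which linear traversal holds and fails. The reliability bound is not optimized, and the counterexample is asymptotic, with a cost that is polynomially small in $N$.

## 2 Basic Setup

A system retrieves $N\ge2$ items from a page of unknown quality $\mu$. Item $k$ has relevance $x_k$ and score $z_k=x_k+e_k$.

**Assumption 1 (Log-Concave Specification).** Before sorting, the variables $\mu-m_0$, $x_k-\mu$ and $e_k$ are mutually independent. Their respective densities $f_\mu$, $f_x$ and $f_e$ are positive and log-concave on $\mathbb R$.

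The assumption covers Gaussian, logistic, Laplace and Gumbel laws in any combination. Items are relabeled so that $z_1>\dots>z_N$. The user knows $m_0$ and the densities, but never sees a score.

She may inspect items in any adaptive order. An inspection costs $c>0$ and reveals the item's relevance. Write $\mathcal I$ for the inspected ranks, $\mathcal U$ for the others, and $x_b$ for her outside option. Her best find is $M=\max(x_b,\max_{k\in\mathcal I}x_k)$. If she stops after $T$ inspections, she receives $U=M-cT$. She maximizes $\mathbb EU$ and stops when indifferent. We call $y=(m_0,x_{\mathcal I})$ her *record*, and write $u\vee v=\max(u,v)$.

### The Gaussian Specification

**Assumption 2 (Gaussian Specification).** The densities $f_\mu,f_x,f_e$ are centered Gaussian, with positive variances $v_0,\sigma_x^2,\sigma_e^2$.

Let $\rho=\sigma_x^2/(\sigma_x^2+\sigma_e^2)$ be the ranker's reliability, and put $a=\sigma_x\sqrt\rho$ and $\sigma=\sigma_x\sqrt{1-\rho}$. Regressing relevance on score and then sorting gives
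$$x_k=w_k+\sigma\eta_k,\qquad w_k=\mu+\zeta_k,\qquad \zeta_k=aZ_{(k)}.\tag{1}$$
Here $Z_{(1)}>\dots>Z_{(N)}$ are standard normal order statistics, the $\eta_k$ are iid standard normal, and $\mu,\zeta,\eta$ are independent. We call (1) the *exact page*.

The *quantile page* of Ma (2026) replaces $\zeta_k$ by the constant $\alpha_k=aq_k$, where $q_k=\Phi^{-1}(1-k/(N+1))$. On that page, the posterior of $\mu$ after ranks $1,\dots,t$ has variance and mean
$$v_t=\Big(\frac1{v_0}+\frac t{\sigma^2}\Big)^{-1},\qquad m_t=v_t\Big(\frac{m_0}{v_0}+\sum_{k\le t}\frac{x_k-\alpha_k}{\sigma^2}\Big).$$
Ma proves that it is optimal there to read in rank order and stop as soon as
$$M-m_t\ge r_t:=\alpha_{t+1}+\kappa_t^\star,\tag{2}$$
for certain constants $\kappa_t^\star$.

## 3 Bellman Equation and Optimal Stopping Rule

### Posterior Dynamics

Exact ranking destroys conjugacy. Two properties of the conjugate update remain.

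**Lemma 1 (Monotone and Equivariant Beliefs).** *Under Assumption 1, fix $\mathcal I$ and $j\in\mathcal U$. The law of $x_j$ given $y$ has a positive log-concave density and is stochastically nondecreasing in $y$. It shifts by $\delta$ when $\delta$ is added to every coordinate of $y$.*

### Optimal Stopping Rule

The value function equals $M$ once every item has been inspected. Otherwise,
$$V_{\mathcal I}(M,y)=M\vee\max_{j\in\mathcal U}Q_{\mathcal I,j}(M,y),\qquad Q_{\mathcal I,j}(M,y)=\mathbb E\big[V_{\mathcal I\cup\{j\}}(M\vee x_j,(y,x_j))\mid y\big]-c.\tag{3}$$
No inspection order is imposed in (3).

**Proposition 2 (Exact Standout Rule).** *Under Assumption 1, for each $\mathcal I\ne\{1,\dots,N\}$ there is a function $R_{\mathcal I}$, independent of $x_b$, such that the user stops if and only if $M\ge R_{\mathcal I}(y)$. It is nondecreasing and satisfies $R_{\mathcal I}(y+\delta\mathbf 1)=R_{\mathcal I}(y)+\delta$.*

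*Consequently, for any reference shifts $\alpha_k$, she stops if and only if*
$$M-\widehat m_{\mathcal I}\ \ge\ r_{\mathcal I},\tag{4}$$
*where $r_{\mathcal I}=R_{\mathcal I}(0,\alpha_{\mathcal I})$ is deterministic. The benchmark $\widehat m_{\mathcal I}=R_{\mathcal I}(y)-r_{\mathcal I}$ is a convex combination of $m_0$ and $(x_k-\alpha_k)_{k\in\mathcal I}$, with history-dependent weights, and is nondecreasing in each of them.*

The existence of a cutoff in $M$ is standard. The content of the proposition is how the cutoff responds to evidence. Its proof uses only Lemma 1, which also holds on the quantile page. There, beliefs depend on the record only through $m_t$, so equivariance forces $\widehat m_{\mathcal I}=m_t$ and (4) becomes (2).

Ma's three reasons for stopping (his Proposition 7) carry over.

**Corollary 3 (Conditional Continuation).** *Under Assumption 1, suppose that the user inspects $j$ at state $(\mathcal I,M,y)$, where $|\mathcal U|\ge2$.*

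*(a) Trust: if $M\ge R_{\mathcal I\cup\{j\}}(y,M)$, she then stops whatever she finds.*

*(b) Explore: otherwise there are $-\infty\le\underline x<M<\overline x\le\infty$ such that she continues exactly when $\underline x<x_j<\overline x$. Below this interval she cuts her losses, and above it she commits.*

On Gaussian pages the cutoff stays close to the expected relevance of the highest uninspected item. Let $g(d)=\phi(d)-d\Phi(-d)$, define $\kappa_\infty$ by $\sigma g(\kappa_\infty/\sigma)=c$, and put $\bar\sigma^2=v_0+\sigma_x^2$.

**Proposition 4 (Uniform Margin).** *Under Assumption 2, let $i=\min\mathcal U$ and $\hat x=\mathbb E[x_i\mid y]$. For every $N$ and every record,*
$$\kappa_\infty\ \le\ R_{\mathcal I}(y)-\hat x\ \le\ \bar\kappa:=\kappa_\infty^++\bar\sigma\sqrt{2\log^+(3\bar\sigma/c)}.$$
*The same bounds hold on the quantile page, so $\kappa_\infty\le\kappa_t^\star\le\bar\kappa$.*

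The upper bound shows why $\widehat m_{\mathcal I}$ cannot be replaced by the posterior mean of $\mu$. Given $x_1$, the law of $\zeta_1$ is an exponential tilt of a fixed law with full support, with tilt parameter $(x_1-m_0)/(v_0+\sigma^2)$. Hence, as $x_1\to-\infty$,
$$R_{\{1\}}(y)-\mathbb E[\mu\mid y]\le\mathbb E[\zeta_1\mid y]+\bar\kappa\to-\infty.$$
On the quantile page this difference is constant.

## 4 Inspection Order

On the exact page, ranks differ in what they reveal as well as in what they offer. The expected gap between neighboring ranks can be of order $1/N$, so even a tiny informational difference might reverse the order of inspection. For a noisy ranker it never does.

**Proposition 5 (Exact Linear Traversal).** *Under Assumption 2, there is $\rho_0>0$, depending only on $(c,v_0,\sigma_x)$, with the following property. If $\rho\le\rho_0$, then for every $N$ and at every state where stopping is not optimal, the unique optimal action is to inspect the highest-ranked uninspected item.*

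Propositions 2 and 5 thus describe the entire optimal policy in this range. Uniformity in $N$ is possible because two ranks that are close in expected relevance are proportionally close in informational content.

The dependence of $\rho_0$ on $c$ cannot be removed.

**Proposition 6 (Skipping the Top).** *Under Assumption 2, fix any $m_0,v_0,\sigma_x,\sigma_e$ and any integer $k_0\ge1$. For all sufficiently large $N$ there are $c$ and $x_b$ such that:*

*(a) $\mathbb E(x_1-x_b)^+>c$, both on the exact page and on the quantile page;*

*(b) every optimal policy on the exact page begins by inspecting a rank greater than $k_0$.*

Part (a) includes Ma's interior-solution assumption. The example therefore satisfies all of his hypotheses except the quantile reduction.

In the example, the outside option is strong, and the first inspection serves to decide whether the page deserves attention. An extreme order statistic fluctuates on the scale $(\log N)^{-1/2}$, while the median fluctuates on the scale $N^{-1/2}$. The decision is sensitive on the first of these scales, so the median item is a strictly better test.

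## 5 Accuracy of the Quantile Reduction

Let $\pi^{\mathrm q}$ be the policy that inspects rank 1 and then follows (2). We run it on the exact page and compare it with the best policy that inspects at least once:
$$\mathcal L_N=\sup_{m_0,x_b}\Big\{\max_jQ_{\varnothing,j}(x_b,m_0)-\mathbb EU(\pi^{\mathrm q})\Big\}.$$
Whenever searching is worthwhile, this benchmark is the unrestricted optimum.

**Proposition 7 (Price of the Quantile Reduction).** *Under Assumption 2, fix $c,v_0,\sigma_x,\sigma_e$. There is a constant $C$ such that $\mathcal L_N\le C/\log N$ for all $N\ge2$. If $v_0\ge\sigma^2$ and $c<\sigma/\sqrt{2\pi}$, then also $\mathcal L_N\ge1/(C\log N)$ for all large $N$.*

The quantile approximation has error $O_p(N^{-1/2})$ at central ranks, but the user reads the top, where the error is of order $(\log N)^{-1/2}$. The loss is the square of that error, because mistakes are both rare and cheap.

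## 6 Summary

The standout rule and its three stopping regimes hold on exactly ranked pages for all positive log-concave specifications. On Gaussian pages, linear traversal is exactly optimal for noisy rankers, uniformly in page length, but can fail at every reliability. At a fixed cost, the quantile rule is asymptotically optimal at the sharp rate $1/\log N$. Locating the exact boundary of linear traversal and allowing unknown variances remain open.

## Appendix A: Auxiliary Lemmas and Proofs

We use the following published facts.

**(F1)** A nonnegative function is MTP$_2$ if $p(u\vee u')p(u\wedge u')\ge p(u)p(u')$. Products and marginals of MTP$_2$ functions are MTP$_2$. So is $(u_1,u_2)\mapsto f(u_1-u_2)$ for log-concave $f$ (Karlin and Rinott, 1980).

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F3)** Suppose the density of $W$ is a Gaussian density with covariance $\Sigma$ times a log-concave function. Then $\operatorname{Var}u(W)\le\mathbb E[\nabla u^\top\Sigma\nabla u]$ (Brascamp and Lieb, 1976). Applying this to exponential tilts shows that $k^\top W$ is $k^\top\Sigma k$-subgaussian. Here $Y$ is $v$-subgaussian if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2v/2}$ for all $\lambda$.

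**(F4)** If $Y$ has a log-concave density $p$ with mean $m$ and standard deviation $s$, then $p(m)\ge1/(Cs)$ and $p(u)\le(C/s)e^{-|u-m|/(Cs)}$, for an absolute constant $C$ (see Lovász and Vempala, 2007, Section 5). Consequently $\|Y\|_q\le C_q\|Y\|_1$ and $\|Y-u\|_q\le C_q/p(u)$.

**(F5)** Let $b=\sqrt{2\log N}$. For fixed $k$, we have $q_k/b\to1$, $\mathbb EZ_{(k)}/b\to1$ and $b(Z_{(k)}-q_k)\Rightarrow\log(k/\Gamma_k)$, where $\Gamma_k\sim\mathrm{Gamma}(k,1)$. For $0<\delta<1$, $Z_{(\lceil N^\delta\rceil)}/b\to\sqrt{1-\delta}$ in probability (David and Nagaraja, 2003, Chapter 10).

Under Assumption 2 we rescale so that $\sigma_x=1$. Then $a^2=\rho$ and $a^2+\sigma^2=1$. Since $-c\le\kappa_\infty\le1/(4c)$, both $\kappa_\infty$ and $\bar\kappa$ are bounded uniformly in $\rho$. Constants $C$ may change from line to line.

**Lemma A.1 (Posterior Bounds).** *Under Assumption 2, condition on any state and let $i=\min\mathcal U$.*

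*(a) The law of $\zeta$ is log-concave, and $\operatorname{Var}u(\zeta)\le a^2\mathbb E|\nabla u|^2$. Each $\zeta_k-\zeta_l$ is $2a^2$-subgaussian. For $k\in\mathcal U$, both $w_k$ and $x_k$ are $\bar\sigma^2$-subgaussian.*

*(b) $V_{\mathcal I}(M,y)\le\mathbb E[M\vee(w_i+\kappa_\infty)]$.*

*(c) The realized payoff from optimal continuation has variance bounded by a constant depending only on $(c,v_0)$.*

*Proof.* (a) The posterior density of $(\mu,\zeta,\eta_{\mathcal U})$ is proportional to a product of Gaussian densities with variances $v_0$, $a^2$ and $1$, times the log-concave function
$$\mathbf 1\{\zeta_1\ge\dots\ge\zeta_N\}\prod_{k\in\mathcal I}\phi\big((x_k-\mu-\zeta_k)/\sigma\big).$$
Apply (F2) and (F3).

(b) Reveal $w$ to the user and set $r=w_i+\kappa_\infty$. The uninspected items become independent, and each satisfies $\mathbb E[(x_k-r)^+\mid w]\le c$ because $w_k\le w_i$. Under any policy, $M\vee r$ minus the accumulated cost is therefore a supermartingale.

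(c) Let $T'$ be the number of further inspections. Let $V'$ and $\kappa'_\infty$ correspond to the cost $c/2$. Using the same policy at that cost, and then (b), gives
$$\tfrac c2\,\mathbb ET'\le V'-V\le\mathbb E[M\vee(w_i+\kappa_\infty')]-M\vee(\hat x-c)\le\bar\sigma+|\kappa_\infty'|+c.$$
Along the optimal policy, value minus accumulated cost is a martingale ending at the realized payoff. By the Lipschitz property in the proof of Proposition 2, each increment is a 1-Lipschitz function of the new observation. Its conditional variance is at most $\bar\sigma^2$ by (a). The payoff variance is thus at most $\bar\sigma^2\mathbb ET'$. ∎

**Lemma A.2 (Approximate Exchangeability).** *Under Assumption 2, let $\rho\le1/20$ and condition on any record. For $i<j$ in $\mathcal U$, put $\Delta=\zeta_i-\zeta_j$ and $d=\mathbb E\Delta>0$. Let $X=x_{\mathcal U}$, and let $\mathcal S$ replace $(x_i,x_j)$ by $(x_j+d,x_i-d)$. For an absolute constant $C$ and every $F$ with $F(X)\in L^2$,*
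$$|\mathbb EF(\mathcal SX)-\mathbb EF(X)|\le Ca\min(d,1)\,\|F(X)\|_2.$$

*Proof.* Let $t=|\mathcal I|$. Given $\zeta$, we have $\mu\sim\mathcal N(m(\zeta),v_t)$ and $X\sim\mathcal N(\nu,\Sigma)$, where
$$m(\zeta)=v_t\Big(\frac{m_0}{v_0}+\sum_{k\in\mathcal I}\frac{x_k-\zeta_k}{\sigma^2}\Big),\qquad \nu=m(\zeta)\mathbf 1+\zeta_{\mathcal U},\qquad\Sigma=\sigma^2I+v_t\mathbf 1\mathbf 1^\top.$$
Set $\mathcal Z=\Sigma^{-1/2}(X-\nu)$, $\mathbf e=(\mathbf e_i-\mathbf e_j)/\sqrt2$ and $\theta=\sqrt2(d-\Delta)/\sigma$. Given $\zeta$, the vector $\mathcal SX$ is Gaussian with covariance $\Sigma$ and mean $\nu+\theta\Sigma^{1/2}\mathbf e$. Hence
$$\mathbb EF(\mathcal SX)-\mathbb EF(X)=\mathbb E[\theta u(\zeta)]+\mathbb E[F(X)\Xi],$$
where
$$u(\zeta)=\mathbb E[F(X)\langle\mathbf e,\mathcal Z\rangle\mid\zeta],\qquad\Xi=e^{\theta\langle\mathbf e,\mathcal Z\rangle-\theta^2/2}-1-\theta\langle\mathbf e,\mathcal Z\rangle.$$
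The variable $\Delta$ is nonnegative and log-concave. By (F4) and Lemma A.1(a), $\|\theta\|_8\le C\min(d,a)$.

*The remainder.* We have $\mathbb E[\Xi^2\mid\zeta]=e^{\theta^2}-1-\theta^2\le\theta^4e^{\theta^2}$. The variable $\theta$ is centered and $(4/19)$-subgaussian, so $\mathbb Ee^{2\theta^2}\le C$. Therefore $\|\Xi\|_2\le C\|\theta\|_8^2\le Ca\min(d,1)$.

*The linear term.* Move $\zeta$ in a unit direction. Let $\dot\nu$ be the resulting derivative of $\nu$, and put $\mathbf k=\Sigma^{-1/2}\dot\nu$. Since $|\Sigma^{-1/2}\mathbf 1|^2\le1/v_t$ and $tv_t\le\sigma^2$,
$$|\mathbf k|\le\frac1\sigma+\frac{v_t\sqrt t}{\sigma^2\sqrt{v_t}}\le\frac2\sigma.$$
The corresponding derivative of $u$ is
$$\mathbb E\big[F(X)\big(\langle\mathbf e,\mathcal Z\rangle\langle\mathbf k,\mathcal Z\rangle-\langle\mathbf e,\mathbf k\rangle\big)\mid\zeta\big].$$
The factor multiplying $F(X)$ has second moment at most $2|\mathbf k|^2$. So $|\nabla u|^2\le C\,\mathbb E[F(X)^2\mid\zeta]$, and Lemma A.1(a) gives $\operatorname{Var}u\le Ca^2\|F(X)\|_2^2$. As $\mathbb E\theta=0$, Cauchy–Schwarz yields $|\mathbb E[\theta u]|\le Ca\min(d,1)\|F(X)\|_2$. ∎

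### A.1 Proof of Lemma 1

After sorting, $(\mu,x,z)$ has density
$$N!\,f_\mu(\mu-m_0)\prod_{k\le N}f_x(x_k-\mu)f_e(z_k-x_k)\prod_{k<N}\mathbf 1\{z_k-z_{k+1}\ge0\}.$$
Every factor is a log-concave function of a difference of two coordinates. As a function of $(m_0,\mu,x,z)$, the product is therefore MTP$_2$, log-concave, and invariant under a common shift.

Integrate out everything except $(y,x_j)$. The result $p(y,x_j)$ is positive and at most $N!\|f_x\|_\infty^{|\mathcal I|+1}$. It retains all three properties, by (F1) and (F2). For $y\le y'$, the MTP$_2$ inequality says that $p(y',x)/p(y,x)$ is nondecreasing in $x$, which implies stochastic dominance. Shift invariance gives the last claim. ∎

### A.2 Proof of Proposition 2

Call a function *equivariant* if adding $\delta$ to all its arguments adds $\delta$ to its value. A nondecreasing equivariant function $F$ satisfies
$$\min_k(u_k-u_k')\le F(u)-F(u')\le\max_k(u_k-u_k').\tag{A.1}$$
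In particular, it is 1-Lipschitz in the supremum norm.

We show by induction on $|\mathcal U|$ that $V_{\mathcal I}$ and $Q_{\mathcal I,j}$ are finite, nondecreasing and equivariant in $(M,y)$. The terminal value $M$ has these properties. If $V_{\mathcal I\cup\{j\}}$ has them, the integrand in (3) is nondecreasing and equivariant in $(M,y,x_j)$, and it is integrable by (A.1). Lemma 1 transfers both properties to $Q_{\mathcal I,j}$. Taking maxima preserves them.

Raising $M$ to $M'$ raises the integrand by at most $(M'-M)\mathbf 1\{x_j<M'\}$. Since $x_j$ has full support, $Q_{\mathcal I,j}-M$ is continuous and strictly decreasing in $M$. Moreover,
$$\mathbb E[x_j\mid y]-M-c\ \le\ Q_{\mathcal I,j}-M\ \le\ \sum_{k\in\mathcal U}\mathbb E[(x_k-M)^+\mid y]-c.$$
Thus $\max_jQ_{\mathcal I,j}-M$ has a unique zero $R_{\mathcal I}(y)$, and the user stops exactly when $M\ge R_{\mathcal I}(y)$.

This zero inherits monotonicity and equivariance from $Q$. It does not involve $x_b$, which is absent from (3). Applying (A.1) to $R_{\mathcal I}$ at $y$ and $(0,\alpha_{\mathcal I})$ gives the convex-combination claim. ∎

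### A.3 Proof of Corollary 3

The user continues when $M\vee x_j-R_{\mathcal I\cup\{j\}}(y,x_j)<0$. By (A.1), the cutoff is nondecreasing and 1-Lipschitz in $x_j$. The expression is therefore continuous in $x_j$, nonincreasing on $(-\infty,M]$, and nondecreasing on $[M,\infty)$. The two cases correspond to its sign at $x_j=M$. ∎

### A.4 Proof of Proposition 4

Condition on $y$. Since $\eta_i$ is independent of $w_i$, Jensen's inequality gives
$$Q_{\mathcal I,i}-M\ge\sigma g\big((M-\hat x)/\sigma\big)-c.$$
The right side vanishes at $M=\hat x+\kappa_\infty$, which proves the lower bound.

Applying Lemma A.1(b) after any inspection $j$ gives
$$Q_{\mathcal I,j}-M\le\mathbb E(x_j-M)^++\mathbb E(w_i+\kappa_\infty-M)^+-c.$$
Both $x_j$ and $w_i$ are $\bar\sigma^2$-subgaussian with mean at most $\hat x$. At $M=\hat x+\kappa_\infty^++u$ with $u\ge0$, integrating their tails bounds the sum of the two expectations by $\sqrt{2\pi}\,\bar\sigma e^{-u^2/(2\bar\sigma^2)}$. This is at most $c$ when $u=\bar\kappa-\kappa_\infty^+$. The same argument applies when the shifts are deterministic. ∎

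### A.5 Proof of Proposition 5

Assume $\rho\le1/20$. Constants in this proof depend only on $(c,v_0)$. We induct on $|\mathcal U|$, the case $|\mathcal U|=1$ being immediate.

Condition on a state where stopping is not optimal, so that $M<\hat x+\bar\kappa$. Let $i=\min\mathcal U$ and take another $j\in\mathcal U$. We show that $Q_{\mathcal I,i}>Q_{\mathcal I,j}$, using the notation of Lemma A.2.

**Step 1: Interchanging two inspections.** Suppose that $i$ and $j$ have both been inspected and the user continues optimally. Let $T'$ count her later inspections, and let $Y$ be the best relevance they reveal, with $Y=-\infty$ if $T'=0$. Both are functions of $X$. Define
$$U^*=\max(M,x_i,x_j,Y)-cT',$$
$$G=U^*-M\vee x_i=(x_j\vee Y-M\vee x_i)^+-cT',$$
$$\widetilde G=\big((x_j+d)\vee Y-M\vee x_i\big)^+-cT'\ \ge\ G.$$
For $l\in\{i,j\}$, the option to stop after inspecting $l$ is worth
$$O_l=\mathbb E\big(c-\mathbb E[U^*-M\vee x_l\mid x_l]\big)^+.$$
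We have $Q_{\mathcal I,i}\ge\mathbb EU^*-2c+O_i$. By the induction hypothesis, after inspecting $j$ the user either stops or inspects $i$. Hence $Q_{\mathcal I,j}=\mathbb EU^*-2c+O_j$, and it suffices to show $O_i>O_j$.

Having seen both items, the user could continue as though the page were $\mathcal SX$. Her gain over $M\vee x_j$ would then be
$$\big(x_i\vee Y(\mathcal SX)-M\vee x_j\big)^+-cT'(\mathcal SX)\ \ge\ \widetilde G(\mathcal SX).$$
Optimal continuation does at least as well in conditional expectation.

Let $A$ be the set of values of $x_j+d$ at which the positive part in $O_j$ is nonzero. Put $F(X)=(c-\widetilde G(X))\mathbf 1\{x_i\in A\}$. Then
$$O_j\le\mathbb EF(\mathcal SX),\qquad\mathbb EF(X)\le\mathbb E\big(c-\mathbb E[\widetilde G\mid x_i]\big)^+\le O_i.\tag{A.2}$$

**Step 2: A bound on $\|F(X)\|_2$.** Let $J=\sigma(\eta_j-\eta_i)^++(\kappa_\infty-\sigma\eta_i)^+$. We have $w_k\le w_i$ for all $k\in\mathcal U$, so Lemma A.1(b) gives
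$$0\le\mathbb E[G\mid x_i,x_j]\le\mathbb E[J\mid x_i,x_j].\tag{A.3}$$
Lemma A.1(c) bounds $\operatorname{Var}(G\mid x_i,x_j)$. Finally, $0\le\widetilde G-G\le(x_j+d-x_i)^+$, and $x_j+d-x_i$ is centered with bounded variance. Hence $\|F(X)\|_2\le C$.

**Step 3: An event on which the higher rank gains.** Put $\tilde x_i=x_i-\hat x$ and $\tilde x_j=x_j+d-\hat x$. For $l\in\{i,j\}$,
$$\tilde x_l=\xi+\sigma\eta_l+\chi_l.$$
Here $\xi=\mu-m(\zeta)\sim\mathcal N(0,v_t)$ is independent of $\zeta$, and $\chi_l$ is $m(\zeta)+\zeta_l$ minus its mean. Lemma A.1(a) gives $\|\chi_l\|_2\le\sqrt2a$.

Let $\omega=v_t/(v_t+\sigma^2)$ and $\omega'=v_t/(2v_t+\sigma^2)$. Then
$$\omega\le2\omega'\le\bar\omega:=\frac{2v_0}{2v_0+1/2}<1.$$
Given $(x_i,\zeta)$, the variable $\sigma\eta_i$ is Gaussian with mean $(1-\omega)(\tilde x_i-\chi_i)$ and variance at most 1. Also, $J$ is 2-Lipschitz in $\sigma\eta_i$. We can therefore choose a constant $B\ge\bar\kappa$ such that $\bar\omega(B+3)+1\le B-\bar\kappa$ and
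$$\mathbb E[J\mid x_i]\le\tfrac c4+2\,\mathbb E\big[|\chi_i|\mid x_i\big]\quad\text{whenever }\tilde x_i\ge B.\tag{A.4}$$
Gaussian regression given $\zeta$ also yields
$$\mathbb E[w_i\mid x_i,x_j]-\hat x=\omega'(\tilde x_i+\tilde x_j)+\mathbb E[\chi_i-\omega'(\chi_i+\chi_j)\mid x_i,x_j].\tag{A.5}$$

Let $\mathcal E$ be the event on which

- $\tilde x_i\in[B,B+1]$ and $\tilde x_j\in[B+2,B+3]$;
- the last term of (A.4) is at most $c/4$, and the last term of (A.5) is at most 1.

The first condition has probability bounded away from zero. Indeed, $\xi,\chi_i,\chi_j$ are bounded in $L^2$, and the independent Gaussian noises have variance in $[1/2,1]$. By Markov's inequality, the second condition fails with probability at most $Ca$. So $\Pr(\mathcal E)\ge p$ for a constant $p>0$, once $a$ is below a constant.

On $\mathcal E$ we have $M\le x_i$, and (A.3) and (A.4) give $\mathbb E[G\mid x_i]\le c/2$. By (A.5), every remaining item has conditional mean at most $x_i-\bar\kappa$. Proposition 4 then gives $T'=0$. Consequently, on $\mathcal E$,
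$$\widetilde G-G=(x_j+d-x_i)^+-(x_j-x_i)^+\ge\min(d,1).$$

**Step 4: Conclusion.** By (A.2) and Step 3,
$$O_i-\mathbb EF(X)\ge\mathbb E\min\Big\{\big(c-\mathbb E[G\mid x_i]\big)^+,\ \mathbb E[\widetilde G-G\mid x_i]\Big\}\ge p\min(c/2,d,1).$$
Combining this with (A.2), Step 2 and Lemma A.2 gives
$$O_i-O_j\ge\big(p\min(c/2,1)-Ca\big)\min(d,1).$$
The right side is positive once $a=\sqrt\rho$ is below a constant depending only on $(c,v_0)$. ∎

### A.6 Proof of Proposition 6

Translate so that $m_0=0$. Put $b=\sqrt{2\log N}$, $\tau^2=v_0+\sigma^2$ and $\omega=v_0/\tau^2$.

**Step 1: Parameters.** For constants $h>0$ and $\theta>1$, define
$$\beta=\omega h+(1+v_1)\theta,\qquad\lambda=h/\tau^2,\qquad\lambda'=\omega\theta-\lambda.$$
At $(h,\theta)=(0,1/a)$ we have
$$\lambda'>0,\qquad h<1-a,\qquad(\beta-a)^2/\tau^2<(1+v_1)\theta^2-1,\tag{A.6}$$
the last inequality reducing to $v_1<v_0$. Fix $h>0$ small enough that (A.6) still holds at $\theta=1/a$. Next fix $\delta\in(0,1)$ with
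$$\delta<\frac{h^2}{v_0+\sigma^2/2}-\frac{h^2}{\tau^2}.$$
Finally, fix $\theta\in(1,1/a)$ so close to $1/a$ that (A.6) holds and $a\theta>\sqrt{1-\delta}$. Set $x_b=\beta b$ and $K=\lceil N^\delta\rceil$.

Let $x^\circ=\mu+aZ+\sigma\eta$ be a generic unsorted item. Let $s=\mu+\sigma\eta'$ be a signal with independent noise, and let $\varphi$ be its $\mathcal N(0,\tau^2)$ density. Define
$$H(s)=N\,\mathbb E[(x^\circ-x_b)^+\mid s]=N\sqrt{1+v_1}\,g\Big(\frac{x_b-\omega s}{\sqrt{1+v_1}}\Big).$$
Choose the cost $c=H(hb)$. We measure payoff differences in the unit $\ell=c\varphi(hb)/b$. Since $g(d)\sim\phi(d)/d^2$ as $d\to\infty$,
$$c=N^{1-(1+v_1)\theta^2+o(1)},\qquad\ell=cN^{-h^2/\tau^2+o(1)}.$$
For the same reason, locally uniformly in $u$,
$$\frac{\varphi(hb+u/b)}{\varphi(hb)}\to e^{-\lambda u},\qquad\frac{(H\varphi)(hb+u/b)}{c\varphi(hb)}\to e^{\lambda'u}.\tag{A.7}$$

By Jensen's inequality and (F5), on either page $\mathbb E(x_1-x_b)^+\ge N^{-(\beta-a)^2/\tau^2+o(1)}$. By (A.6) this exceeds $c$ for large $N$. This proves (a), and shows that immediate stopping is not optimal.

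**Step 2: A competing policy.** Fix $k\le k_0$ and any policy $\pi$ that begins with rank $k$. Let $A$ be the event, determined by $x_k$, that $\pi$ stops after that inspection. Put $j=\lfloor N/2\rfloor$ and define $\pi'$ as follows.

1. Inspect $j$, and stop unless $S_1=\{x_j\ge hb\}$ occurs.
2. Inspect $j+1$, and stop unless $S_2=\{x_j+x_{j+1}\ge2hb\}$ occurs.
3. Run $\pi$ from its beginning, reusing known values. Then inspect whatever remains of ranks $1,\dots,K$.

Define
$$G=\max(x_b,x_1,\dots,x_K)-x_b\vee x_k,\qquad Y_1=\sum_{l\ne j}(x_l-x_b)^+,\qquad Y_2=\sum_{l\ne j,j+1}(x_l-x_b)^+.$$
We claim that on every page
$$U(\pi')-U(\pi)\ge\big[G\mathbf 1_A+c\mathbf 1_{A^c}\big]-\big[Y_1\mathbf 1_{S_1^c}+c\mathbf 1_{S_1}\big]-\big[Y_2\mathbf 1_{S_2^c}+(K+2)c\mathbf 1_{S_2}\big].\tag{A.8}$$
Let $M^*=\max(x_b,x_1,\dots,x_N)$. We always have $U(\pi)\le M^*-c-G\mathbf 1_A-c\mathbf 1_{A^c}$. On $S_1^c$, $U(\pi')\ge M^*-Y_1-c$. On $S_1\cap S_2^c$, $U(\pi')\ge M^*-Y_2-2c$. On $S_1\cap S_2$, $U(\pi')\ge U(\pi)+G\mathbf 1_A-(K+2)c$. These three cases give (A.8).

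**Step 3: The second and third brackets.** Put $s_1=\mu+\sigma\eta_j$, $s_2=\mu+\sigma\eta_{j+1}$ and $\bar s=(s_1+s_2)/2$. By Hoeffding's inequality, $|\zeta_j|$ and $|\zeta_{j+1}|$ are at most $N^{-1/4}$ outside an event of probability at most $Ce^{-\sqrt N/C}$. That event contributes $o(\ell)$ by Cauchy–Schwarz.

Given $\mu$, the variable $Y_1$ is independent of $\eta_j$ and has mean at most $N\mathbb E[(x^\circ-x_b)^+\mid\mu]$. The second bracket therefore has expectation at most
$$\mathbb E\big[H(s_1);\,s_1<hb+N^{-1/4}\big]+c\Pr\big(s_1\ge hb-N^{-1/4}\big)+o(\ell)=\Big(\frac1{\lambda'}+\frac1\lambda+o(1)\Big)\ell.\tag{A.9}$$
The equality uses (A.7). Both functions there are log-concave in $u$, which supplies exponential envelopes for dominated convergence.

For the third bracket, $\Pr(S_2)\le N^{-h^2/(v_0+\sigma^2/2)+o(1)}$. So $(K+2)c\Pr(S_2)=o(\ell)$ by the choice of $\delta$. Conditioning on $\mu$ as before and using $u^+\le e^{\theta bu}$ gives
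$$\mathbb E[Y_2\mathbf 1_{S_2^c}]\le(1+o(1))\,N\,\mathbb E\,e^{\theta b(x^\circ-x_b)-\lambda'b(\bar s-hb)}+o(\ell).$$
The variance of $\theta x^\circ-\lambda'\bar s$ is $(1+v_1)\theta^2+\lambda^2\tau^2-\lambda'^2\sigma^2/2$. The first term on the right therefore equals $\ell N^{-\lambda'^2\sigma^2/2+o(1)}$. Hence the third bracket has expectation $o(\ell)$.

**Step 4: The first bracket.** Let $p$ be the density of $x_k$, and put $\tilde p(x)=\mathbb E[G\mid x_k=x]\,p(x)$. Whatever $A$ is, the first bracket has expectation at least $\int\min(cp,\tilde p)$.

Fix $u$, set $x=hb+aq_k+u/b$, and let $\xi=\log(k/\Gamma_k)$. We have $p(x)=\mathbb E\varphi(x-aZ_{(k)})$. By (F5), (A.7) and Fatou's lemma,
$$\liminf\frac{p(x)}{\varphi(hb)}\ge A_+e^{-\lambda u},\qquad A_+=\mathbb Ee^{\lambda a\xi}.$$

To bound $\tilde p$, tag one unsorted item $x^\circ=\mu+aZ+\sigma\eta$. Sort the other $N-1$ items, and write their relevances as $\mu+aZ'_{(l)}+\sigma\eta'_l$. Let $\mathcal E$ be the event that $Z'_{(K)}<Z<Z'_{(k)}$ and that all untagged relevances are at most $x_b$.

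On $\mathcal E\cap\{x^\circ>x_b\}$, we have $G=x^\circ-x_b$ and $x_k=s+aZ'_{(k)}$, where $s=\mu+\sigma\eta_k'$. These events are disjoint for the $N$ possible tags. Hence we may choose a version of $\tilde p$ with
$$\tilde p(x)\ge\mathbb E\Big[(H\varphi)(s)\,\vartheta(s,Z')\Big|_{s=x-aZ'_{(k)}}\Big].$$
Here $\vartheta(s,Z')$ is the probability of $\mathcal E$ under the conditional law given $(s,Z')$, reweighted by $(x^\circ-x_b)^+$.

We claim that $\vartheta\to1$ in probability. Draw $Z'$, set $s=x-aZ'_{(k)}=hb+O_p(1/b)$, and draw the remaining variables from the reweighted law. The overshoot $x^\circ-x_b$ has density proportional to
$$z\exp\big\{-(\theta b+o_p(1))z-z^2/(2+2v_1)\big\},\qquad z>0,$$
so it is $O_p(1/b)$. Gaussian regression on $(s,x^\circ)$ then gives
$$\mu=x_b-\theta b+O_p(1),\qquad Z=a\theta b+O_p(1).$$
Each requirement of $\mathcal E$ now holds with probability tending to one:

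- The rank condition follows from $\sqrt{1-\delta}<a\theta<1$ and (F5).
- The noises $\eta'_l$ with $l\ne k$ keep their law, so $\max_{l\ne k}(aZ'_{(l)}+\sigma\eta'_l)\le(1+o_p(1))b$. As $\theta>1$, these items lie below $x_b$.
- The remaining item has relevance $x=(h+a+o(1))b$, which is below $x_b$ because $h+a<1<\beta$.

This proves the claim. By (A.7) and Fatou's lemma,
$$\liminf\frac{\tilde p(x)}{c\varphi(hb)}\ge A_-e^{\lambda'u},\qquad A_-=\mathbb Ee^{-\lambda'a\xi}.$$
Both $A_+$ and $A_-$ are finite, since $a\lambda<a\theta<1$. Applying Fatou's lemma in $u$ gives
$$\liminf\frac1\ell\int\min(cp,\tilde p)\ge\int\min\big(A_+e^{-\lambda u},A_-e^{\lambda'u}\big)\,du=\Big(\frac1\lambda+\frac1{\lambda'}\Big)\Lambda,$$
where $\Lambda=(A_+^{\lambda'}A_-^{\lambda})^{1/(\lambda+\lambda')}$. Since $\xi$ is not constant, Jensen's inequality gives $A_+>e^{\lambda a\mathbb E\xi}$ and $A_->e^{-\lambda'a\mathbb E\xi}$. Thus $\Lambda>1$.

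**Step 5: Conclusion.** By (A.8), (A.9) and Steps 3 and 4, uniformly in $\pi$,
$$\mathbb EU(\pi')-\mathbb EU(\pi)\ge\big(\Lambda-1-o(1)\big)\Big(\frac1\lambda+\frac1{\lambda'}\Big)\ell.$$
The parameters $(c,x_b)$ do not depend on $k$. For large $N$, the right side is therefore positive simultaneously for $k=1,\dots,k_0$. ∎

### A.7 Proof of Proposition 7

Constants depend only on $(c,v_0,\rho)$. Put
$$\epsilon_k=\zeta_k-\alpha_k,\qquad\bar\epsilon=\max_k|\epsilon_k|,\qquad\omega_t=v_t/\sigma^2,\qquad b=\sqrt{2\log N}.$$
Let $L_t=M-m_t$ be the lead computed by $\pi^{\mathrm q}$ after $t$ inspections, and let $T$ be that policy's depth.

**Step 1: Size of the approximation error.** Let $k\le(N+1)/2$. The variable $1-\Phi(Z_{(k)})$ has a log-concave beta law with mean $k/(N+1)$ and standard deviation at most $\sqrt k/N$. By (F4), its density at its mean is at least $N/(C\sqrt k)$. Gaussian tail bounds give $\phi(q_k)\ge(k/N)\sqrt{\log(eN/k)}/C$.

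The log-concave density of $Z_{(k)}$ at $q_k$ is thus at least $\sqrt{k\log(eN/k)}/C$. By (F4) again,
$$\|\epsilon_k\|_{12}\le\frac C{\sqrt{k\log(eN/k)}}.\tag{A.10}$$
The lower half of the page is symmetric. Summing fourth moments gives $\|\bar\epsilon\|_4\le C/b$.

**Step 2: The policy stops quickly.** Given $\zeta$ and $x_1,\dots,x_{t-1}$, the surprise $\xi_t=x_t-m_{t-1}-\alpha_t$ is Gaussian. Its variance is $v_{t-1}+\sigma^2$, and its mean is
$$\beta_t=\epsilon_t-\omega_{t-1}\sum_{k<t}\epsilon_k.$$
We have $L_t\ge\alpha_t+(1-\omega_t)\xi_t$, and Proposition 4 gives $r_t\le\alpha_t+\bar\kappa$. So the policy stops if $\xi_t\ge\bar\kappa/(1-\omega_1)$. When $|\beta_t|\le1$, this has conditional probability at least a constant $p>0$.

For $t\le N/2$, (A.10) gives $\|\beta_t\|_{12}\le C/\sqrt t$. Hence, for $2n\le N/2$,
$$\Pr(T>2n)\le(1-p)^n+\sum_{t=n+1}^{2n}\Pr(|\beta_t|>1)\le Cn^{-5}.$$
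Since $T\le N$, it follows that $\mathbb ET^4\le C$.

**Step 3: Upper bound.** Consider an informed user who is told $\zeta$. Her optimal value is an upper bound on the benchmark. Linear traversal is optimal for her: with known shifts, $\mathcal SX$ and $X$ have the same law, so (A.2) gives $O_j\le O_i$. This is Ma's interchange argument.

Let $D_t^\zeta$ be her continuation value minus $M$ after $t$ inspections. Let $D_t(L)$ be the same quantity on the quantile page at lead $L$. The function $D_t$ is strictly decreasing and 1-Lipschitz, and it vanishes at $r_t$.

Her posterior mean and her shifts each differ from their quantile counterparts by at most $\bar\epsilon$. Continuation values are nondecreasing in the shifts, as one sees by fixing a policy as a function of the rank-adjusted signals. Adding a constant to all shifts has the same effect as adding it to the posterior mean. Therefore
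$$D_t(L_t+2\bar\epsilon)\le D_t^\zeta\le D_t(L_t-2\bar\epsilon).$$
So $\pi^{\mathrm q}$ departs from her optimal action only when $|L_t-r_t|\le2\bar\epsilon$, and such a departure costs $|D_t^\zeta|\le4\bar\epsilon$.

Given $\zeta$ and the earlier observations, $L_t$ is a piecewise affine function of $x_t$ with slopes $-\omega_t$ and $1-\omega_t$. Its conditional density is therefore at most $Ct$. Telescoping the informed Bellman equation along $\pi^{\mathrm q}$ gives
$$\mathcal L_N\le C\sup_{m_0,x_b}\mathbb E\Big[\bar\epsilon^{\,2}\sum_{t\ge1}t\,\mathbf 1\{T\ge t\}\Big]\le C\|\bar\epsilon\|_4^2\sup_{m_0,x_b}\|T\|_4^2\le\frac C{\log N}.$$

**Step 4: Lower bound.** The additional hypotheses say that $\omega_1\ge1/2$ and $\kappa_\infty>0$. Take $m_0=0$ and $x_b=\alpha_1$. For a small constant $\iota\in(0,1)$, let $\mathcal J$ be the set of $x_1>\alpha_1$ for which
$$r_1-\iota/b\le L_1<r_1.$$
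On this range, $L_1=\alpha_1+(1-\omega_1)(x_1-\alpha_1)$. Since $\alpha_1-\alpha_2\to0$, we have $r_1-\alpha_1\in[\kappa_\infty/2,\bar\kappa]$ for large $N$. Thus $\mathcal J$ lies within a bounded distance of $\alpha_1$, and $\Pr(x_1\in\mathcal J)\ge\iota/(Cb)$. The policy $\pi^{\mathrm q}$ continues on $\mathcal J$. We show that stopping there is better.

Fix $x_1\in\mathcal J$. Given $\zeta$, the later items are
$$x_k=m_1+\alpha_k+(\epsilon_k-\omega_1\epsilon_1)+n_k,\qquad k\ge2,$$
where the law of the Gaussian vector $n$ does not depend on $\zeta$. Let $P_k(\zeta)$ be the probability that the informed user keeps item $k$, if she inspects rank 2 and then acts optimally. Viewed as a function of $n$, her policy is feasible on the quantile page. Hence
$$D_1^\zeta\le D_1(L_1)+\sum_{k\ge2}P_k(\zeta)(\epsilon_k-\omega_1\epsilon_1).$$

Now run the informed and quantile users on the same $n$. They keep the same item unless, along the quantile user's path, a lead at some epoch $t\ge2$ is within $4\bar\epsilon$ of its threshold, or two inspected values are within $4\bar\epsilon$ of each other. At epoch $t$ this has conditional probability at most $Ct\bar\epsilon$. Her depth has a geometric tail, by Step 2 with $\beta_t=0$. Therefore
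$$\sum_{k\ge2}|P_k(\zeta)-P_k(\alpha)|\le C\bar\epsilon.$$

Given $x_1\in\mathcal J$, the density of $\zeta$ relative to its prior is bounded and equals $1+O(\bar\epsilon+\mathbb E\bar\epsilon)$. Using $D_1(L_1)\le\iota/b$, we obtain
$$\mathbb E[D_1^\zeta\mid x_1]\le\frac\iota b+\sum_{k\ge2}P_k(\alpha)\,\mathbb E[\epsilon_k-\omega_1\epsilon_1]+O(b^{-2}).\tag{A.11}$$

By (F5) and (A.10), $b\,\mathbb E\epsilon_k\to a\gamma_k$ for each fixed $k$, where $\gamma_k=\log k-\psi(k)$ and $\psi$ is the digamma function. The sequence $\gamma_k$ is decreasing, with $\gamma_1=0.577\ldots$ and $\gamma_2=0.270\ldots$. Thus
$$\gamma_k-\omega_1\gamma_1\le\gamma_2-\gamma_1/2<0\qquad\text{for all }k\ge2.$$
The weights $P_k(\alpha)$ decay geometrically, uniformly in $N$, and $b\,\mathbb E|\epsilon_k|\le C$ for all $k$. Also $P_2(\alpha)\ge1/C$, since a surprise above a fixed constant makes the user stop with item 2. For large $N$, the sum in (A.11) is therefore at most $-c_1/b$, where $c_1>0$ does not depend on $\iota$ or on $x_1\in\mathcal J$.

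Choose $\iota\le c_1/2$. The expected gain from continuing under $\pi^{\mathrm q}$ is at most $\mathbb E[D_1^\zeta\mid x_1]\le-c_1/(2b)$. Stopping on $\mathcal J$ therefore improves on $\pi^{\mathrm q}$ by at least $1/(Cb^2)$, as required. ∎
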